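\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\XXX}{\mathscr{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ff}{\mathtt{f}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\cyc}{\mathsf{cyc}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\frs}{\mathsf{f}^{\mathsf{rs}}}
\newcommand{\frsb}{\mathsf{f}^{1\mathsf{rsb}}}
\newcommand{\acond}{\alpha_{\mathsf{cond}}}
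\newcommand{\asat}{\alpha_{\mathsf{sat}}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title[Condensation of NAE-SAT on expanders]{Condensation of large-$k$ NAE-SAT on fixed expanders with few short cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nam, Sly and Sohn proved that for large $k$, in the condensation regime, boundedly many clusters carry most solutions of random regular $k$-\textsc{nae-sat}. We show that the graph need not be random. For large $k$ their conclusion holds, with the same free energy and logarithmic correction, on every sequence of regular factor graphs that satisfies two expansion conditions and has few short cycles, with only the literals random. We also determine the size of the $M$-th largest cluster and the mass outside the $M$ largest clusters up to constant factors, simultaneously for all $M\le e^{\sqrt n}$, and we give a version for nearly regular graphs. The proof rests on a convergent polymer expansion for the moments of the cluster partition function with a complex tilt.
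\end{abstract}

\maketitle

\section{Introduction}

The theory of one-step replica symmetry breaking (1\textsc{rsb}) predicts that many sparse constraint satisfaction problems \emph{condense} shortly before they become unsatisfiable: a few clusters take up almost the whole solution space \cite{kmrsz}. The prediction is computed on a tree, so one may expect it to hold on any graph that is locally tree-like and well connected. The existing proofs, however, average over a random graph. In this paper we prove condensation for \textsc{nae-sat} on fixed graphs.

A \emph{factor graph} $G=(V,F,E)$ is a bipartite multigraph on $n$ variables and $m=\alpha n$ clauses in which each clause has degree $k$. We write $d_v$ for the degree of a variable $v$, and call $G$ \emph{$d$-regular} if $d_v\equiv d$. Every edge $e$ receives an independent uniform literal $\mathtt L_e\in\{\pm1\}$. An assignment $x\in\{\pm1\}^V$ gives an edge $e$ at $v$ the \emph{value} $\mathtt L_ex_v$, and it is a \emph{solution} if both values occur around every clause. A \emph{cluster} is a connected component of the set of solutions under single-variable flips. Let $Z$ be the number of solutions, and let $\CC_1,\CC_2,\ldots$ be the clusters in decreasing order of size.

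In the \emph{random regular} model, $G$ is drawn from the $d$-regular configuration model. Put $\frs(\alpha)=\log2+\alpha\log(1-2^{1-k})$. For large $k$, the following is known about this model.
\begin{itemize}
\item (\cite{dss,ssz}) There are thresholds $\acond<\asat$, both within distance $2$ of $2^{k-1}\log 2$, the second being the satisfiability threshold. Between them, $n^{-1}\log Z$ converges in probability to an explicit constant $\frsb(\alpha)<\frs(\alpha)$.
\item (\cite[Theorem 1.1]{nss1}, \cite[Theorem 1.1]{nss2}) Let $\alpha\in(\acond,\asat)$, let $\la^\star\in(0,1)$ be the 1\textsc{rsb} tilting parameter defined in those papers, and let $c^\star=1/(2\la^\star)$. For every fixed $M$,
\begin{equation}\label{eq:known}
\log Z-n\frsb(\alpha)+c^\star\log n\quad\text{and}\quad\log|\CC_M|-n\frsb(\alpha)+c^\star\log n\quad\text{are tight.}
\end{equation}
Moreover, with probability at least $1-\eps$, the $K(\eps,\alpha,k)$ largest clusters contain a $1-\eps$ fraction of the solutions.
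\end{itemize}

We replace the randomness of $G$ by the conditions below. For $T\subset V$, let $j_a(T)$ be the number of edges from the clause $a$ to $T$, and let $\theta(T)=(km)^{-1}\sum_{v\in T}d_v$. For $A\subset F$, let $V(A)$ be the set of variables adjacent to $A$. Set $\eta=2^{-k/10}$.

\begin{defn}\label{def:adm}
A sequence of factor graphs with $n\to\infty$ is \textbf{$B$-admissible} if:
\begin{enumerate}
\item[(G1)] $|\alpha-2^{k-1}\log2|\le2$, and $|d_v-k\alpha|\le2^k$ for all $v$;
\item[(G2)] $\frac1m\sum_aj_a(T)(j_a(T)-1)\le k(k-1)\,\theta(T)(\theta(T)+\eta)$ for all $T\subset V$;
\item[(G3)] $|V(A)|\ge0.99k|A|$ for all $A\subset F$ with $|A|\le\eta n$;
\item[(G4)] the number $X_l$ of cycles with $l$ clauses is at most $B3^{kl}$ for all $l\ge1$, and for each fixed $r$ and all large $n$, no ball of radius $r$ contains two cycles.
\end{enumerate}
\end{defn}

Our main result extends \cite[Theorem 1.1]{nss2} to all regular graphs of this kind, and gives matching upper and lower bounds that are uniform in the rank $M$.

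\begin{thm}\label{thm1}
Let $k\ge k_0$, where $k_0$ is an absolute constant, and let $\alpha\in(\acond,\asat)$ with $d=\alpha k\in\mathbb N$. For all $\eps,B>0$ there is $C=C(\eps,B,\alpha,k)$ with the following property. Along any $B$-admissible sequence of $d$-regular factor graphs, for all large $n$, with probability at least $1-\eps$ over the literals, the following hold simultaneously for all $1\le M\le e^{\sqrt n}$:
\begin{enumerate}
\item[\textnormal{(a)}] the fraction of solutions outside $\CC_1,\ldots,\CC_M$ lies between $C^{-1}M^{1-1/\la^\star}$ and $CM^{1-1/\la^\star}$;
\item[\textnormal{(b)}] $\big|\log|\CC_M|-n\frsb(\alpha)+c^\star\log n+\frac1{\la^\star}\log M\big|\le C$.
\end{enumerate}
The same holds in the random regular model, with $C=C(\eps,\alpha,k)$.
\end{thm}

\begin{remark}\label{rem:adm}
Consider the walk on $V$ that follows a uniform edge to a clause and leaves it by another uniform edge. Condition (G2) holds if the second eigenvalue of this walk is at most $\eta$, which is far weaker than the Ramanujan bound. Condition (G3) is the usual lossless expansion of small sets of clauses. For regular graphs, (G4) holds with $B=dk$ if the girth $2g$ is at least $2\log_{dk}n$, since then $X_l\le n(dk)^{l-g/2+1}\le(dk)^{3l/2+1}$ for $l\ge g$. Lemma \ref{lem:random} verifies the conditions for the configuration model with any degrees that obey (G1).
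\end{remark}

\subsection{The number of clusters of a given size}

Theorem \ref{thm1} comes from an estimate on
\[
\bN(y)=\#\{j:|\CC_j|\ge e^y\}
\]
that reaches exponentially large ranks and does not require regularity. Throughout, we set
\[
p=2^{1-k},\qquad\beta=\frac{1-2p}{1-p},\qquad\bbS=\{s\in\mathbb C:-1<\Re s<2\}.
\]
Under (G1) we have $\beta^{d_v}\asymp p$. In \eqref{eq:defPsi} we attach to $G$, by a convergent series, a deterministic analytic function $\Psi$ on $\bbS$. It is real on the real axis, and uniformly on $\bbS$,
\begin{equation}\label{eq:Psi}
\Psi(s)=n\frs(\alpha)+(2^{s-1}-1)\sum_v\beta^{d_v}+O(k^6p^2n).
\end{equation}
By Cauchy's estimate, $\Psi'\asymp\Psi''\asymp pn$ on $[0,3/2]$. For $y=\Psi'(\la)$ with $0<\la\le3/2$, define
\[
\NN(y)=\frac{\exp(\Psi(\la)-\la y)}{\la\sqrt{2\pi\Psi''(\la)}}.
\]

\begin{thm}\label{thm2}
Let $k\ge k_0$, $B>0$ and $\eps,\la_0\in(0,1/2)$. There is $C=C(\eps,\la_0,B,k)$ such that along any $B$-admissible sequence, for all large $n$, each of the following holds with probability at least $1-\eps$.
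\begin{enumerate}
\item[\textnormal{(a)}] For all $y\in[\Psi'(\la_0),\Psi'(1)]$ we have $\bN(y)\le C\NN(y)$, and also $\bN(y)\ge C^{-1}\NN(y)$ if $\NN(y)\ge C$.
\item[\textnormal{(b)}] If the girth tends to infinity, then $|\bN(y)/\NN(y)-1|\le\eps$ for all $y\in[\Psi'(\la_0),\Psi'(1)]$ with $\NN(y)\ge C$.
\item[\textnormal{(c)}] If $\Psi(\la_n)=\la_n\Psi'(\la_n)$ for some $\la_n\in[\la_0,1-\la_0]$, then the conclusions of Theorem \ref{thm1} hold with $\la_n$, $1/(2\la_n)$ and $\Psi'(\la_n)$ in place of $\la^\star$, $c^\star$ and $n\frsb(\alpha)$.
\end{enumerate}
\end{thm}

By \eqref{eq:Psi}, the hypothesis of (c) holds with an absolute $\la_0$ whenever $n\frs(\alpha)/\sum_v\beta^{d_v}\in[0.51,0.69]$. Here $k\alpha$ need not be an integer.

\subsection{Related works}

The closest works are those of Nam, Sly and Sohn \cite{nss1,nss2}, which build on \cite{dss,ssz}. For a single fixed $M$ in the random regular model, the order of $|\CC_M|$ in Theorem \ref{thm1} can be read off from their estimates. What is new here is the passage to fixed and to irregular graphs, the simultaneous control of a growing range of ranks, and the asymptotic formula in Theorem \ref{thm2}(b). Sly and Sohn \cite{ss} found the local limit of a typical solution in the random regular model. Earlier, Coja-Oghlan and Zdeborov\'a \cite{cz} established a condensation transition for random hypergraph $2$-coloring. Recently He, Li and Yang \cite{hly} located the condensation threshold of random $k$-\textsc{sat} for large $k$, and proved that boundedly many clusters dominate in a range of densities above it. All of these results concern random graphs. Formulas with a fixed graph and random literals have been studied as a semirandom model for refutation, at much higher densities \cite{feige,gkm}.

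We borrow several ideas. The encoding of clusters by frozen configurations comes from \cite{mmw,dss}, the tilted partition function from \cite{ssz}, and the use of a local limit theorem to obtain the term $c^\star\log n$ from \cite{nss1}. Polymer models on expanders were developed by Jenssen, Keevash and Perkins \cite{jkp}. Helmuth, Jenssen and Perkins \cite{hjp} used them to isolate the effect of short cycles in the random cluster model; see also \cite{mv}. The leading terms of \eqref{eq:Psi} correspond to the random subcube model of Mora and Zdeborov\'a \cite{mz}. The results of \cite{dss,ssz,nss1,nss2} enter our proofs only to identify our constants, in the regular case, with $\frsb$ and $\la^\star$ on $(\acond,\asat)$. We do not treat the Erd\H{o}s--R\'enyi model, whose rare atypical degrees violate (G1), or the limiting law of the largest clusters.

\subsection{Proof ideas}

Near the threshold, a variable in a solution is forced by about $k\log2$ clauses, so it is unforced with probability about $2^{-k}$. We impose the requirement that every frozen variable be forced by inclusion--exclusion. The free variables and the variables selected by inclusion--exclusion then form a gas of \emph{defects} with density $O(2^{-k})$. After averaging over the literals, two defects in a common clause interact with strength $O(2^{-k})$, while a variable has only $O(k^22^k)$ neighbors. Hence the gas has a convergent expansion on the fixed graph. This replaces the optimization over empirical profiles in \cite{ssz,nss1}, and it allows a complex tilt $s$ in $\sum_j|\CC_j|^s$.

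The same expansion applies to pairs of configurations. On a tree, all choices of literals are equivalent, and a frozen configuration is determined by its boundary values. These two facts identify every acyclic term of the second moment, so only terms containing cycles need to be bounded. Finally, the covariance of the counts at two sizes is governed by a kernel that is analytic in the two tilts. The normalized count therefore changes very slowly with $y$, and we can control all sizes at once.

\subsection{Notational conventions}

We always assume that $k\ge k_0$ and that $n$ is large. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ are absolute unless a subscript says otherwise, and $o(1)$ refers to $n\to\infty$. We write $C_*$ and $O_*(\cdot)$ for constants that may depend on $k$, $B$ and the fixed parameters $\eps,\la_0,l_0,\delta$, but not on $n$ or the graph.

\section{The combinatorial model}\label{sec:model}

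\subsection{Removing the short cycles}

Fix a $B$-admissible sequence and an integer $l_0\ge10$. Designate one clause on each cycle of $G$, and let $F_0$ be the set of designated clauses of the cycles with at most $l_0$ clauses. Then $|F_0|\le C_*$. We work on the graph $H=G\setminus F_0$, which has no such cycle. From now on $m$, $d_v$ and $\theta$ refer to $H$, and we identify a clause of $H$ with its set of $k$ variables.

For each $a\in F_0$, choose two edges at $a$ that are not on its cycle, and let $R_0$ be the set of variables at the chosen edges. By (G4), these variables are distinct and their mutual distances in $H$ tend to infinity. We condition on the literals at $F_0$, and fix $\xi\in\{\pm1\}^{R_0}$ that gives opposite values to the two chosen edges of each $a\in F_0$. Thus a solution of $H$ that agrees with $\xi$ is a solution of $G$. The literals of $H$ remain independent and uniform.

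The next lemma collects the expansion properties of $H$. It is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:exp}
Let $T\subset V$, $u=|T|/n$ and $j_a=j_a(T)$.
\begin{enumerate}
\item If $u\le\eta$, then $\sum_{a:j_a\ge2}j_a\le2k^2\eta2^k|T|$, and at most $25|T|/k$ clauses have $j_a>k/20$.
\item If $u\le1/2$, then at least $(1-O(1/k))\,m\frac{ku}{1+ku}$ clauses have $0<j_a<k$.
\item Let $\tau\in\{\pm1\}^V$ be uniform, and let $Q(\tau)$ count the clauses on which $\tau$ has at least $k-1$ equal entries. For each absolute constant $K$,
\[
\E\big[e^{KpQ(\tau)};\ \text{each sign occurs at most $0.65n$ times in }\tau\big]\le\exp\big(O_K(k2^{-k/4}n)\big).
\]
\end{enumerate}
\end{lemma}

\subsection{The frozen configuration}

Let $x\in\{+,-,\ff\}^V$. A variable $v$ is \emph{free} if $x_v=\ff$ and \emph{frozen} otherwise. Only edges at frozen variables have values.

\begin{defn}
A clause of $H$ is \textbf{valid} unless it has at most one free variable and all its values are equal. It \textbf{forces} $v$ if it has no free variable and the value at $v$ differs from all its other values. We call $x$ a \textbf{frozen configuration} if every clause is valid and every frozen variable is forced by some clause.

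A clause is \textbf{active} if it has at least two free variables and all its values, if any, are equal. The \textbf{free components} are the connected components of the graph formed by the free variables and the active clauses. The \textbf{size} of a free component is the number of assignments to its variables that satisfy its clauses.
\end{defn}

For a frozen configuration $x$, let $\Ext(x)$ be the set of solutions of $H$ that agree with $x$ on its frozen variables. Then $\size(x):=|\Ext(x)|$ is the product of the sizes of the free components. Let $\cyc(x)$ be the number of variables lying in free components that contain a cycle. Set
\[
\rho=2^{-k/5},\qquad n_\circ=\lceil\rho n\rceil .
\]
For $R\in\{\emptyset,R_0\}$, let $\XXX_R$ be the set of frozen configurations of positive size that have fewer than $n_\circ$ free variables and agree with $\xi$ on $R$. We call the variables of $R$ \emph{pinned}.

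\begin{lemma}\label{lem:apriori}
\begin{enumerate}
\item The expected number of solutions of $H$ outside $\bigcup_{x\in\XXX_\emptyset}\Ext(x)$ is at most $e^{-\rho n}$.
\item The expected number of pairs of solutions of $H$ whose Hamming distance $un$ satisfies $\min(u,1-u)\in[\eta/4,0.41]$ is at most $e^{-\eta n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (G1), $2^n(1-p)^m=e^{O(pn)}$.

(1) Starting from a solution, repeatedly set an unforced frozen variable to $\ff$. Each step keeps all clauses valid, so the process ends at a frozen configuration. Suppose it lasts at least $n_\circ$ steps, and let $T$ consist of the first $n_\circ$ variables freed. A clause with exactly one variable in $T$ does not force that variable in the solution, so its other $k-1$ values are not all equal. This has probability $1-2p=(1-p)\beta$. By Lemma \ref{lem:exp}(1), there are at least $\sum_{v\in T}(d_v-2^k)$ such clauses. So the expected number of these solutions is at most $e^{O(pn)}\binom n{n_\circ}O(p)^{n_\circ}\le e^{-\rho n}$.

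(2) Two assignments that differ exactly on $T$ are both solutions with probability $(1-p)^m\beta^{c}$, where $c$ is the number of clauses with $0<j_a(T)<k$. By symmetry let $u\le0.41$. By Lemma \ref{lem:exp}(2), the expected number of pairs at distance $un$ is at most
\[
\exp\Big(n\Big[O(p)+\mathsf H(u)-\big(1-O(1/k)\big)\frac{ku}{1+ku}\log2\Big]\Big),
\]
where $\mathsf H$ is the binary entropy. For $\eta/4\le u\le1/k$ we have $\mathsf H(u)\le u(3+\frac k{10}\log2)$, so the bracket is at most $-ku/4$. For larger $u$ it is below a negative absolute constant, because $\mathsf H(0.05)<\frac12\log2$ and $\mathsf H(0.41)<\log2$. Summing over $u$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:sandwich}
With probability at least $1-e^{-\rho n}$, for all $y$,
\[
\sum_{x\in\XXX_{R_0}}\one\{\cyc(x)=0,\ \size(x)\ge e^y\}\le\bN(y)\le2^{k|F_0|}\sum_{x\in\XXX_\emptyset}2^{\cyc(x)}\one\{\size(x)\ge e^y\}.
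\]
\end{lemma}

\begin{proof}
Consider a formula with an acyclic factor graph, in which each constraint either forbids a single assignment of its variables or is a \textsc{nae} constraint on $k$ variables. This class is closed under fixing a variable. We claim that the solution set is connected or empty, and argue by induction. A constraint on one variable is removed by fixing that variable. If there is none, then some constraint has a variable $v$ such that its other variables occur nowhere else. For each value of $v$, the satisfying assignments of these other variables form a connected set, and the two sets intersect. So we can delete the constraint together with those variables, which proves the claim.

Fixing variables in a \textsc{nae} clause leaves a constraint of the above type or no constraint. Hence $\Ext(x)$ is connected if $\cyc(x)=0$. In general, fix the variables counted by $\cyc(x)$ and those adjacent to $F_0$. This splits the solutions of $G$ in $\Ext(x)$ into at most $2^{\cyc(x)+k|F_0|}$ connected sets. Since frozen variables are forced, no single flip leads from $\Ext(x)$ to a solution outside it. With Lemma \ref{lem:apriori}(1), this gives the upper bound.

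If $x\in\XXX_{R_0}$ and $\cyc(x)=0$, then $\Ext(x)$ is a cluster of $G$. Every free variable takes both values in $\Ext(x)$, since we can root its component there and satisfy the clauses outwards. So the cluster determines $x$, and the lower bound follows.
\end{proof}

\subsection{Tilted partition functions}

A pair $(x,x')$ is \emph{near} if $x$ and $x'$ differ at no more than $\eta n/2$ variables. It is \emph{balanced} if, among the variables frozen in both, at least $0.4n$ have equal signs and at least $0.4n$ have opposite signs. For $s,s'\in\bbS$, $z\in\{0,1,2\}$ and $R\in\{\emptyset,R_0\}$, let $h_{s,z}(x)=\size(x)^sz^{\cyc(x)}$, with $0^0=1$, and define
\[
\bZ_s=\sum_{x\in\XXX_R}h_{s,z}(x),\qquad
\bZ^{\rm bal}_{s,s'}=\sum_{\substack{x,x'\in\XXX_R\\ \text{balanced}}}h_{s,z}(x)h_{s',z}(x'),\qquad
\bZ^{\rm near}_s=\sum_{\substack{x,x'\in\XXX_\emptyset\\ \text{near}}}h_{s,2}(x)h_{0,2}(x').
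\]

\section{Proof outline}\label{sec:outline}

The two propositions below contain our moment computations. The function $\Psi$ does not depend on $l_0$, $z$ or $R$. Put
\[
\eps_0=B\sum_{l>l_0}3^{kl}(7/2)^{-k(l-1)},
\]
which tends to zero as $l_0\to\infty$.

\begin{prop}\label{prop:mom}
For each choice of $(l_0,z,R)$ there are analytic functions $r$ on $\bbS$ and $\kappa$ on $\bbS^2$, with $r$ real on the real axis, such that the following hold uniformly, where $\mm=\exp(\Psi+r)$.
\begin{enumerate}
\item $\E\bZ_s=(1+O(e^{-\rho n/3}))\,\mm(s)$ and $|r|\le C_*$. If the girth of $G$ tends to infinity, then $r=o(1)$.
\item $\E\bZ^{\rm bal}_{s,s'}=(1+O(e^{-\rho n/3}))\,\kappa(s,s')\mm(s)\mm(s')$ and $|\log\kappa|\le4\eps_0$.
\item $|\E\bZ_s^{\rm near}|\le C_*|\mm(s)|$.
\end{enumerate}
\end{prop}

\begin{prop}\label{prop:Psi}
The function $\Psi$ satisfies \eqref{eq:Psi} and has the following properties.
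\begin{enumerate}
\item There are $c_k>0$ and an absolute constant $C_0$ such that for $\la\in[0,3/2]$ and $t\in\mathbb R$,
\[
\Re\Psi(\la+it)\le\Psi(\la)-c_kn\min(t^2,|t|^{-C_0})+1.
\]
\item If $G$ is $d$-regular, then $\Psi=n\mathfrak F+O_{k,B}(1)$ uniformly on $\bbS$, where the analytic function $\mathfrak F$ depends only on $d$ and $k$.
\end{enumerate}
\end{prop}

Section \ref{sec:polymer} sets up the expansion. Section \ref{sec:cycles} deduces Proposition \ref{prop:mom} and Proposition \ref{prop:Psi}(2). Section \ref{sec:conc} proves Proposition \ref{prop:Psi}(1) and Theorem \ref{thm2}(a),(b). Assuming these, we now prove the remaining statements.

\begin{proof}[Proof of Theorem \ref{thm2}(c)]
Let $\bar y=\Psi'(\la_n)$, $y_\circ=\bar y-\frac{\log n}{2\la_n}$ and $y_-=\Psi'(\la_0/2)$. For $y=\Psi'(\la)$, put $\Lambda(y)=\Psi(\la)-\la y$. Then $\Lambda(\bar y)=0$, $\Lambda'(y)=-\la$ and $-\Lambda''\asymp1/(pn)$. Hence on $[y_-,\Psi'(1)]$,
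\begin{equation}\label{eq:quad}
\log\NN(y)=-\la_n(y-y_\circ)-\Delta(y)+O_*(1),\qquad\text{where }\Delta(y)\asymp\frac{(y-\bar y)^2}{pn}.
\end{equation}
Apply part (a) with $\la_0/2$ and $\eps/2$. It gives
\begin{equation}\label{eq:upperall}
\bN(y)\le C_*e^{-\la_n(y-y_\circ)}
\end{equation}
on this interval. In particular $\bN(\Psi'(1))=0$, so \eqref{eq:upperall} also holds for larger $y$. Next, Lemma \ref{lem:sandwich}, Proposition \ref{prop:mom}(1) with $(l_0,z,R)=(10,2,\emptyset)$, and Markov's inequality show that with probability at least $1-\eps/2$,
\[
\bN(y)\le C_*e^{\Psi(\la_0/2)-\la_0y/2}\le C_*\sqrt n\,\NN(y_-)e^{-\la_n(y-y_-)}\qquad\text{for all }y\le y_-.
\]
As $\Delta(y_-)$ is of order $n$, the bound \eqref{eq:upperall} holds for every $y$. Part (a) and \eqref{eq:quad} also give a matching lower bound for $C_*\le y_\circ-y\le2\sqrt n/\la_0$. Inverting the two bounds,
\[
|\CC_M|\le C_*e^{y_\circ}M^{-1/\la_n}\ \text{ for all }M,\qquad|\CC_M|\ge C_*^{-1}e^{y_\circ}M^{-1/\la_n}\ \text{ for }M\le2e^{\sqrt n}.
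\]
This is the estimate on $|\CC_M|$. Since $\la_n\le1-\la_0$, summation shows that $Z$ is of order $e^{y_\circ}$, and that $\sum_{j>M}|\CC_j|$ is of order $e^{y_\circ}M^{1-1/\la_n}$ for $M\le e^{\sqrt n}$.
\end{proof}

The term $\Delta$ in \eqref{eq:quad} is unbounded once $|y-\bar y|\gg\sqrt n$, which is the reason for the range $M\le e^{\sqrt n}$.

\begin{proof}[Proof of Theorem \ref{thm1}]
Our statements about admissible sequences transfer to the random regular model. Indeed, by Lemma \ref{lem:random} there are $B=B(\eps)$ and $r_n\to\infty$ such that the random graph satisfies (G1)--(G4), with radius $r_n$, with probability at least $1-\eps$. We then apply the statement to the least favorable such graph for each $n$.

By \eqref{eq:Psi}, $\mathfrak F''>0$ on $[0,1]$, so $\Sigma(\la)=\mathfrak F(\la)-\la\mathfrak F'(\la)$ is strictly decreasing there. We claim that $\Sigma(0)>0>\Sigma(1)$. If $\Sigma(0)\le0$, then Lemma \ref{lem:sandwich} and Proposition \ref{prop:mom}(1) at $s=0$ show that the total number of clusters in the random regular model is tight. This contradicts \eqref{eq:known} for large $M$. If $\Sigma(1)\ge0$, then for each $\la\in(0,1)$, Theorem \ref{thm2}(a) at $y=\Psi'(\la)$ gives $Z\ge e^y\bN(y)\ge e^{n\mathfrak F(\la)-o(n)}$ with probability at least $1/2$. Thus $\frsb(\alpha)\ge\mathfrak F(1)$. But Lemma \ref{lem:apriori}(1) gives $\E\bZ_1\ge2^n(1-p)^m-e^{-\rho n}$ for $(z,R)=(1,\emptyset)$, so $\mathfrak F(1)\ge\frs(\alpha)$. This contradicts $\frsb(\alpha)<\frs(\alpha)$.

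Let $\bar\la\in(0,1)$ be the zero of $\Sigma$. By Proposition \ref{prop:Psi}(2) and Cauchy's estimate, Theorem \ref{thm2}(c) applies with $\la_n=\bar\la+O_*(1/n)$ and $\Psi'(\la_n)=n\mathfrak F'(\bar\la)+O_*(1)$. This proves the theorem with $\bar\la$ and $\mathfrak F'(\bar\la)$ in place of $\la^\star$ and $\frsb(\alpha)$. These two numbers do not depend on the graph. Comparing with \eqref{eq:known} at $M=1$ in the random regular model, we get $\mathfrak F'(\bar\la)=\frsb(\alpha)$ and $\bar\la=\la^\star$.
\end{proof}

\section{The polymer expansion}\label{sec:polymer}

A \emph{weight} is a complex function $h$ on free components that depends only on the graph and the size of the component, vanishes when the size is zero, and has modulus at most $8^j$ on components with $j$ variables. We write $h(x)$ for the product over the free components of $x$. Each $h_{s,z}$ is of this form. For weights $h,h'$, let $\MM$ be one of the three moments
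\[
\E\sum_{x\in\XXX_R}h(x),\qquad\E\sum_{x,x'\in\XXX_R\text{ balanced}}h(x)h'(x'),\qquad\E\sum_{x,x'\in\XXX_\emptyset\text{ near}}h(x)h'(x').
\]
We refer to these as the \emph{single}, \emph{balanced} and \emph{near} systems, and treat them together.

\subsection{Spins and defects}

In the single system, spins lie in $\{+,-,+^*,-^*,\ff\}$. A star marks a frozen variable that is required to be unforced. A clause is \emph{allowed} for a spin configuration $\sigma$ if it is valid and forces no starred variable. The spins $\pm$ are \emph{ordinary}, the others are \emph{defects}, and $D=D(\sigma)$ is the set of variables carrying a defect. Define
\begin{equation}\label{eq:nu}
q_a(\sigma)=(1-p)\beta^{j_a(D)},\qquad
\nu_v(\sigma_v)=\tfrac12(-1)^{\#\text{stars in }\sigma_v}\beta^{d_v\one\{v\in D\}},\qquad
\MM_0=2^{n-|R|}(1-p)^m.
\end{equation}
For a pinned $v$, we double $\nu_v$ on $\xi_v$ and $\xi_v^*$ and set it to zero elsewhere.

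In the other two systems a spin is a pair of such symbols, and a clause is allowed if it is allowed in both coordinates. In the balanced system, a spin is ordinary if both coordinates are, and $q_a,\nu_v,\MM_0$ are the products of their single versions. In the near system, only $(+,+)$ and $(-,-)$ are ordinary, and we use \eqref{eq:nu} as it stands. In every system, $\nu_v$ restricted to the ordinary spins is a probability measure, and $|\nu_v|$ gives mass $O(p)$ to the defects. Let $\nu=\prod_v\nu_v$.

For a set $A$ of clauses, let $h_A(\sigma)$ be the product of the weights of the free components, in one or both coordinates, when all clauses outside $A$ are ignored. Put
\[
J(\sigma,A)=\E\Big[h_A(\sigma)\prod_{a\in A}\frac{\one\{a\text{ is allowed}\}}{q_a(\sigma)}\Big],\qquad
I(\sigma,A)=\sum_{A'\subset A}(-1)^{|A\setminus A'|}J(\sigma,A').
\]
Let $F_H$ be the set of all clauses of $H$. The normalizations are chosen so that
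\begin{equation}\label{eq:norm}
(-1)^{\#\text{stars}}\,\E\big[h_{F_H}(\sigma);\text{ all clauses are allowed}\big]=\MM_0\,\nu(\sigma)\sum_{A\subset F_H}I(\sigma,A)
\end{equation}
for each $\sigma$ compatible with the pins. In the balanced system, let $\tau_v$ be the product of the two signs at a variable $v\notin D$.

\begin{lemma}\label{lem:I}
We have $|I(\sigma,A)|\le64^{|D|}\prod_{a\in A}b_a(\sigma)$, where for an absolute constant $C_1$,
\[
b_a(\sigma)=\begin{cases}
C_12^{j_a(D)}p&\text{if }j_a(D)\ge2,\\
C_1p\,\big(p+\one\{\tau\text{ is constant on }a\setminus D\}\big)&\text{if }j_a(D)\le1,\text{ in the balanced system},\\
0&\text{if }j_a(D)\le1,\text{ in the other systems}.
\end{cases}
\]
\end{lemma}

\begin{proof}
Define the \emph{outcome} of an allowed clause to be its vector of literals if it is active in some coordinate, and the symbol $\circ$ otherwise. Let $\mu_a$ be the sub-probability law of the outcome, divided by $q_a$. A clause with outcome $\circ$ has the same effect on the free components as an ignored clause. Hence $I(\sigma,A)$ is the integral of a function bounded by $64^{|D|}$ against $\bigotimes_{a\in A}(\mu_a-\delta_\circ)$, and it suffices to show that $\|\mu_a-\delta_\circ\|_1\le b_a$.

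Let $j=j_a(D)$. If $a$ is active or not allowed in a coordinate, then its values on $a\setminus D$ are all equal in that coordinate. This has probability at most $2^jp$. Since $q_a=1-O((j+1)p)$, the case $j\ge2$ follows.

Let $j\le1$, so that $a$ is never active. In the single and near systems, $a$ fails to be allowed exactly when its values on $a\setminus D$ are all equal. This has probability $2^jp=1-q_a$, so $\mu_a=\delta_\circ$. In the balanced system, let $P_1,P_2\le2p$ be the probabilities of failure in the two coordinates, and let $P_{12}$ be that of joint failure. Then $q_a=(1-P_1)(1-P_2)$, so $\mu_a(\circ)-1=(P_{12}-P_1P_2)/q_a$. Finally, $P_{12}=0$ unless $\tau$ is constant on $a\setminus D$.
\end{proof}

Two clauses are adjacent if they share a variable. A \emph{polymer} is a nonempty connected set $A$ of fewer than $n_\circ$ clauses. Let $\zeta_v=1+O(p)$ be the sum of $\nu_v(\sigma_v)h_\emptyset(\sigma_v)$ over the spins of the isolated variable $v$. Summing over spin configurations on $V(A)$ only, define
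\[
w(A)=\sum_\sigma I(\sigma,A)\prod_{v\in V(A)}\frac{\nu_v(\sigma_v)}{\zeta_v},\qquad
\bar w(A)=\sum_\sigma(64e)^{|D|}\prod_{a\in A}b_a(\sigma)\prod_{v\in V(A)}\Big|\frac{\nu_v(\sigma_v)}{\zeta_v}\Big|.
\]
Then $|w|\le\bar w$. Let $\Xi$ be the sum of $\prod_iw(A_i)$ over all sets $\{A_i\}$ of polymers with disjoint $V(A_i)$. Since $I$ factorizes over the components of $A$ and the variables outside $V(A)$,
\begin{equation}\label{eq:Xi}
\Xi\prod_v\zeta_v=\sum_\sigma\ \sum_{A:\text{ all components are polymers}}\nu(\sigma)I(\sigma,A).
\end{equation}

\subsection{Convergence}

We identify a cycle $\YY$ of $H$ with its set of clauses, and call it \emph{chordless} if only consecutive clauses intersect. Let $F_\YY$ consist of $\YY$ and all clauses with at most one variable in $V(\YY)$.

\begin{lemma}\label{lem:explore}
Fix a variable $v$. The following sums run over polymers with $v\in V(A)$.
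\begin{enumerate}
\item $\sum_A\bar w(A)e^{2|A|}(k^6p)^{-\min(|A|,4)}\le1/k$. In the single system the sum is at most $p$.
\item If $\YY$ is a chordless cycle with $l$ clauses, then $\sum_{A\subset F_\YY}\bar w(A)e^{2|A|}(7/2)^{k\min(|A\cap\YY|,\,l-1)}\le1/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1), put $\YY=\emptyset$. In (2), discard the clauses outside $F_\YY$. We explore $A$ while maintaining a set of covered variables, initially $\{v\}$. As long as some unexamined clause contains a covered variable, we examine one such clause $a$, chosen by a fixed rule that gives priority to $\YY$. Let $i(a)\ge1$ be its number of covered variables at that time. If $a\in A$, we \emph{accept} it and cover its variables. The accepted clauses are exactly those of $A$.

\emph{Step 1: the weight of a polymer.} Fix the spins of $i$ variables of a clause, and sum $b_a$ over the other spins, with the site factors appearing in $\bar w$. The result is at most $u_i$, where
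\[
u_1=C_2kp^2,\qquad u_i=C_22^ip\quad(i\ge2),
\]
and $C_2$ is absolute. Indeed, $b_a=O(2^{j_a(D)}p)$ always, and the defects have mass $O(p)$ at each site. This gives $u_i$ for $i\ge2$. For $i=1$, it shows that configurations with a defect among the summed spins contribute $O(kp^2)$. Without such a defect, $b_a$ is nonzero only in the balanced system. There $\tau$ is constant on the summed spins with probability $O(p)$, because a clause has at most one pinned variable. This gives $u_1$.

Summing out the spins in the reverse order of acceptance, we obtain $\bar w(A)\le2\prod_{a\in A}u_{i(a)}$. In the single system, summing $b_a$ over all $k$ spins of the first accepted clause gives $O(k^2p^3)$, so this bound improves by a factor $O(kp)$.

\emph{Step 2: the sum over polymers.} For an examined clause, set
\[
K_a=\begin{cases}1&\text{if }i(a)>k/20,\\ k^2&\text{if }2\le i(a)\le k/20,\\ k^2(k^6p)^{-1}&\text{if }i(a)=1\text{ and }a\notin\YY,\\ k^2(7/2)^k&\text{if }i(a)=1\text{ and }a\in\YY.\end{cases}
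\]
We have $|V(A)|\le k|A|\le\eta n$. By Lemma \ref{lem:exp}(1) and (G1), the numbers of examined clauses of the four kinds are at most $25|A|$, $2k^3\eta2^k|A|$, $k^22^k|A|$ and $2k|A|$. Therefore $\sum_{a\text{ examined}}K_au_{i(a)}=O(|A|)$.

Now run the exploration at random, accepting each examined clause with probability $K_au_{i(a)}/(1+K_au_{i(a)})$. It outputs the polymer $A$ with probability at least $e^{-O(|A|)}\prod_{a\in A}K_au_{i(a)}$. These probabilities sum to at most one, so
\begin{equation}\label{eq:kraft}
\sum_A\bar w(A)\,e^{-O(|A|)}\prod_{a\in A}K_a\le2,
\end{equation}
with $O(kp)$ on the right in the single system.

\emph{Step 3: the product of the $K_a$.} Since $|V(A)|=1+\sum_{a\in A}(k-i(a))$, condition (G3) gives $\sum_{a\in A}i(a)\le k|A|/100+1$. So at most a quarter of the clauses of $A$ have $i(a)>k/20$. The factors $k^2$ thus contribute at least $k^{3|A|/2}$ to $\prod_{a\in A}K_a$. This absorbs $e^{O(|A|)}$ and leaves a factor $\Omega(k^{3/2})$. As $H$ has no short cycles, the first $\min(|A|,4)$ accepted clauses have $i(a)=1$, and (1) follows from \eqref{eq:kraft}.

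For (2), note that $v$, and each accepted clause outside $\YY$, covers at most one variable of $V(\YY)$. By the priority rule, the exploration then proceeds along $\YY$ from that variable, in both directions, until it is stopped by rejected clauses. Every clause accepted in such a round has $i(a)=1$, unless all the other $l-1$ clauses of $\YY$ were accepted earlier in the round. So at least $\min(|A\cap\YY|,l-1)$ clauses of $A\cap\YY$ have $i(a)=1$, and (2) follows.
\end{proof}

We use the theorem of Koteck\'y and Preiss \cite{kp} in the form of \cite[Theorem 5.4]{fv}. Call a finite multiset $\Gamma$ of polymers a \emph{family} if its union is connected, and let $w(\Gamma)$ be its Ursell coefficient times $\prod_{A\in\Gamma}w(A)$. The theorem states that if
\[
\sum_{A':V(A')\cap V(A)\ne\emptyset}|w(A')|e^{|A'|}\le|A|\qquad\text{for every polymer }A,
\]
then $\Xi=\exp\sum_\Gamma w(\Gamma)$, and $\sum_{\Gamma\ni A}|w(\Gamma)|\le|w(A)|e^{|A|}$ for every $A$. Since $|V(A)|\le k|A|$, Lemma \ref{lem:explore}(1) verifies the hypothesis, and we write $\log\Xi=\sum_\Gamma w(\Gamma)$. Applied to $|w|f$ for a function $f\ge0$, the theorem also gives, for $b\le1/k$,
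\begin{equation}\label{eq:KP}
\max_v\sum_{A:v\in V(A)}|w(A)|f(A)e^{|A|}\le b\quad\Longrightarrow\quad\max_v\sum_{\Gamma\text{ covering }v}|w(\Gamma)|\prod_{A\in\Gamma}f(A)\le b.
\end{equation}
Taking $f=(k^6p)^{-1}$, we get $|\log\Xi|\le k^6pn$, and $|\log\Xi|\le k^6p^2n$ in the single system. Put
\[
P=\log\MM_0+\sum_v\log\zeta_v+\log\Xi .
\]
For the weights $h_{s,z}$, the function $P$ is analytic in the tilts. We define
\begin{equation}\label{eq:defPsi}
\Psi(s)=P\quad\text{for the single system with }h=h_{s,1},\ l_0=10,\ R=\emptyset.
\end{equation}
In this case $\zeta_v=1+(2^{s-1}-1)\beta^{d_v}$, and \eqref{eq:Psi} follows.

\subsection{Comparison with the moments}

\begin{prop}\label{prop:approx}
In each system, $\MM=(1+O(e^{-\rho n/3}))\,e^P$, uniformly in the weights.
\end{prop}

\begin{proof}
Call $(\sigma,A)$ \emph{small} if $|D|+|A|<n_\circ$, and \emph{large} otherwise. Let $S$ be the sum of $\nu(\sigma)I(\sigma,A)$ over the small pairs. We show that both $\Xi\prod_v\zeta_v$ and $\MM/\MM_0$ equal $S+O(e^{-\rho n/2})$. This suffices, because $|\Xi\prod_v\zeta_v|\ge e^{-O(k^6pn)}$.

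Every small pair occurs in \eqref{eq:Xi}. By Lemmas \ref{lem:I} and \ref{lem:explore}(1), the large pairs contribute to \eqref{eq:Xi} at most
\[
e^{-n_\circ}(1+O(p))^n\exp\Big(\sum_A\bar w(A)e^{|A|}\Big)\le e^{-n_\circ+O(k^6pn)}
\]
in absolute value. This proves the first comparison.

For the second, let $\mathcal S$ be the set of $\sigma$ with $|D|\le\eta n$ which, in the balanced system, also form a balanced pair once the stars are erased. If $|D|\le\eta n$, then Lemma \ref{lem:exp}(1) gives $\sum_{a:j_a(D)\ge2}b_a=O(|D|)$. In the balanced system the remaining clauses contribute at most $O(pn)+C_1pQ(\tau)$ to $\sum_ab_a$, for any extension of $\tau$ to $D$. Given $D$ and its spins, $\tau$ is uniform under $\nu$ off $D\cup R$. We extend it uniformly to $D$, and treat it as uniform on $R$ at the cost of a factor $2^{|R|}$. For $\sigma\in\mathcal S$, each sign then occurs at most $0.65n$ times. Lemma \ref{lem:exp}(3) therefore yields, in all three systems,
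\begin{equation}\label{eq:large}
\begin{split}
\sum_{\sigma\in\mathcal S}\ \sum_{A:(\sigma,A)\text{ large}}|\nu(\sigma)|64^{|D|}\prod_{a\in A}b_a
&\le e^{-n_\circ}\sum_{\sigma\in\mathcal S}|\nu(\sigma)|(64e)^{|D|}\exp\Big(e\sum_ab_a\Big)\\
&\le2^{|R|}e^{-n_\circ+O(k2^{-k/4}n)}\le e^{-\rho n/2}.
\end{split}
\end{equation}

Let $\mathcal U$ be the set of frozen variables of $x$ that no clause forces. The Bonferroni inequalities give
\[
\Big|\one\{\mathcal U=\emptyset\}-\sum_{T\subset\mathcal U,\,|T|<n_\circ}(-1)^{|T|}\Big|\le\#\{T\subset\mathcal U:|T|=n_\circ\}.
\]
Insert this in $\MM$ for each coordinate, star the variables of $T$, and apply \eqref{eq:norm}, using the weights $|h|,|h'|$ for the error terms. Every resulting $\sigma$ has $|D|\le\eta n/2+4n_\circ$ and lies in $\mathcal S$. The error terms have at least $n_\circ$ defects, so they involve only large pairs. By \eqref{eq:large}, all large pairs may be dropped.

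A small pair automatically satisfies the restrictions on the numbers of stars and free variables, and in the near system it satisfies the restriction of being near. So what remains is $S$, except that in the balanced system the unbalanced small pairs are missing. For these, $\sum_ab_a=O(n)$, and hence
\[
\sum_{|A|<n_\circ}\prod_{a\in A}b_a\le\rho^{-n_\circ}\prod_a(1+\rho b_a)=e^{O(k\rho n)}.
\]
Given the defects, the ordinary spins produce an unbalanced pair with probability $e^{-\Omega(n)}$, by Hoeffding's inequality. So the missing terms total $e^{-\Omega(n)}$.
\end{proof}

\section{The effects of cycles}\label{sec:cycles}

For a connected set $A$ of clauses, let $U(A)$ be the sum of $w(\Gamma)$ over the families with union $A$. Then $\log\Xi=\sum_AU(A)$, and $|U(A)|\le1/k$ by \eqref{eq:KP}. Call $A$ \emph{exceptional} if it contains a cycle, has at least $n_\circ$ clauses, or covers two pinned variables.

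\begin{lemma}\label{lem:exc}
In each system, $\sum_{A\text{ exceptional}}|U(A)|\le\eps_0+o(1)$. If the girth of $G$ tends to infinity, the sum is $o(1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:KP} with $f(A)=e^{|A|}$, the sets that cover a given variable and have at least $j$ clauses contribute at most $e^{-j}$. So the sets with at least $n_\circ$ clauses contribute $o(1)$. The same holds for the sets that cover two pinned variables, since $|R|\le C_*$ and the distances between pinned variables diverge.

Suppose that $A$ contains a cycle, and let $\YY$ be a shortest one, with $l>l_0$ clauses. Then $\YY$ is chordless and $A\subset F_\YY$, as otherwise a shortcut would give a cycle in $A$ with at most $l/2+2<l$ clauses. A family $\Gamma$ with union $A$ covers any fixed variable of $\YY$, and it satisfies $\sum_{A'\in\Gamma}\min(|A'\cap\YY|,l-1)\ge l-1$. By Lemma \ref{lem:explore}(2) and \eqref{eq:KP}, the sets $A$ with shortest cycle $\YY$ contribute at most $(7/2)^{-k(l-1)}$. Summing over $\YY$ with (G4) proves both claims.
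\end{proof}

\begin{lemma}\label{lem:tree}
Let $A$ be connected and not exceptional. Write $U_s$ and $\zeta_{v,s}$ for the quantities of the single system with weight $h_{s,1}$, and with the same $l_0$ and $R$ as the system considered.
\begin{enumerate}
\item For $\E\bZ_s$ with any $z$, and for $\E\bZ_s^{\rm near}$, we have $U(A)=U_s(A)$ and $\zeta_v=\zeta_{v,s}$.
\item For $\E\bZ^{\rm bal}_{s,s'}$, we have $U(A)=U_s(A)+U_{s'}(A)$ and $\zeta_v=\zeta_{v,s}\zeta_{v,s'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Restricting the expansion to the polymers inside $A$, with spins on $V(A)$, gives
\[
\Phi(A):=\sum_\sigma\nu(\sigma)J(\sigma,A)=\prod_{v\in V(A)}\zeta_v\cdot\exp\sum_{A'\subset A\text{ connected}}U(A').
\]
For an isolated variable the corresponding sum is $\zeta_v$. It suffices to prove that $\Phi=\Phi_s$ in (1) and $\Phi=\Phi_s\Phi_{s'}$ in (2), including for isolated variables. Indeed, induction on $|A|$ then gives the identities for $U$ modulo $2\pi i$, and $|U|\le1/k$. Since $A\cup V(A)$ is a tree, the parameter $z$ plays no role. This settles the case of $\E\bZ_s$.

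In the balanced system, $\Phi(A)$ is the expectation of the product of two functions of the literals, each of the form $\sum_\sigma\nu(\sigma)h_A(\sigma)\prod_{a\in A}\one\{a\text{ is allowed}\}/q_a$ in the single system. Such a function does not change if we negate all literals at a clause or at an unpinned variable. Root the tree at its pinned variable, if it has one. Working outwards from the root, these moves turn every literal into $+1$. So both functions are constant, which proves (2).

For the near system, attach to each $v\in V(A)$ new clauses until its degree is $d_v$. The other variables of these clauses are new leaves, which are frozen to $+$ and are not required to be forced. In both the single and the near system, a new clause at $v$ is allowed with probability $(1-p)\beta^{\one\{v\in D\}}$. Let $m'$ be the number of clauses in the enlarged tree. By inclusion--exclusion over the stars, $2^{|V(A)|}(1-p)^{m'}\Phi(A)$ equals
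\[
\E\sum_xh_{s,1}(x)\ \text{ in the single system},\qquad\E\sum_{x,x'}h_{s,1}(x)h_{0,1}(x')\ \text{ in the near system},
\]
where $x,x'$ range over the frozen configurations of the enlarged tree with this boundary condition.

It remains to see that there is at most one such configuration. If $x\ne x'$, we may assume that $T=\{v:x_v\ne\ff,\ x_v\ne x'_v\}$ is nonempty. For $v\in T$, let $a_v$ be a clause that forces $v$ in $x$. These clauses are distinct. Each $a_v$ contains a second variable of $T$, since otherwise it would not be valid for $x'$. So $T\cup\{a_v:v\in T\}$ has $2|T|$ vertices and spans at least $2|T|$ edges, which is impossible in a tree.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mom}]
Let $P(s)$, $P^{\rm bal}(s,s')$ and $P^{\rm near}(s)$ be the exponents that Proposition \ref{prop:approx} gives for the three moments. Set $r=P-\Psi$ and $\log\kappa=P^{\rm bal}(s,s')-P(s)-P(s')$. By Lemmas \ref{lem:exc} and \ref{lem:tree}, $|\log\kappa|\le3\eps_0+o(1)$. For the same reason, changing $z$ changes $P$ by at most $2\eps_0+o(1)$, and $|P^{\rm near}-P|\le2\eps_0+o(1)$ when $R=\emptyset$.

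Passing from $(l_0,R)$ to $(10,\emptyset)$ changes $\log\MM_0$ by $O_*(1)$. Otherwise it affects only the factors $\zeta_v$ with $v\in V(F_0)$ and the families that cover such a variable. By \eqref{eq:KP}, their total effect is $O_*(1)$. This gives $|r|\le C_*$ and (3). If the girth diverges, then $F_0=R_0=\emptyset$ for large $n$, and $r=o(1)$ by Lemma \ref{lem:exc}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Psi}(2)]
Define the single system on the infinite $(d,k)$-regular tree, with all finite connected sets of clauses as polymers. The proof of Lemma \ref{lem:explore} applies, with $i(a)=1$ throughout. It gives (1), and it gives (2) for any finite path $\YY$, with the factor $(7/2)^{k|A\cap\YY|}$ and no restriction on $A$. For a variable $o$ of the tree, put
\[
\mathfrak F(s)=\frs(\alpha)+\log\zeta_o+\sum_{A:o\in V(A)}\frac{U(A)}{|V(A)|}.
\]
By (G2), $G$ is connected, and the tree is its universal cover. So $n$ times the last sum equals the sum of $U(A)$ over the finite connected sets $A$ in the tree, modulo deck transformations.

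The sets for which $A\cup V(A)$ projects injectively correspond bijectively to the connected acyclic sets of clauses of $G$. They give the same terms as in $\Psi$, except for those that meet $V(F_0)$ or have at least $n_\circ$ clauses. These exceptions contribute $O_{k,B}(1)$ on both sides, and so do the cyclic sets in $\Psi$, by Lemma \ref{lem:exc}. Any other set $A$ in the tree contains a path that projects onto a cycle of $G$. A cycle with $l$ clauses has at most $4l$ such lifts modulo deck transformations, each with at least $l$ clauses. By \eqref{eq:KP}, these sets contribute at most $\sum_l4lX_l(7/2)^{-kl}=O(B)$.
\end{proof}

\section{Concentration and the proof of Theorem \ref{thm2}}\label{sec:conc}

\subsection{Decay in the imaginary direction}

\begin{proof}[Proof of Proposition \ref{prop:Psi}(1)]
Take $(l_0,z,R)=(10,1,\emptyset)$. A \emph{chain} is a free component whose graph is a path with four variables and three clauses. In a chain, consider the two edges that join an inner variable to an outer clause. Negating their literals changes neither the fact that $x$ is a frozen configuration nor the graphs of its free components. The four choices of these literals give the chain the sizes $5,7,7,8$. So in $\E\bZ_s$ we may replace the weight of every chain by $\chi(s)=(5^s+2\cdot7^s+8^s)/4$.

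For $|\omega|\le2$, let $h^\omega$ be the weight that equals $\omega\chi(\la)$ on chains and $h_{\la,1}$ elsewhere, and let $P_\omega$ be its exponent. By the triangle inequality and Proposition \ref{prop:approx},
\begin{equation}\label{eq:omega}
\Re\Psi(\la+it)-\Psi(\la)\le P_{\omega(t)}-P_1+o(1),\qquad\text{where }\omega(t)=\frac{|\chi(\la+it)|}{\chi(\la)}.
\end{equation}
We claim that $\partial_\omega P_\omega=\Omega(p^4n)$ on $[0,1]$. By Lemma \ref{lem:explore}(1) and \eqref{eq:KP}, the families with $\sum_{A\in\Gamma}|A|\ge4$ contribute at most $k^{24}p^5n$ to $P_\omega$ for $|\omega|\le2$. By Cauchy's estimate, the same bound holds for their contribution to the derivative. The only other terms that depend on $\omega$ are the $w(A)$ with $|A|=3$, where $A$ is a path of clauses. For such $A$,
\[
\partial_\omega w(A)=\partial_\omega\Phi(A)\Big/\prod_{v\in V(A)}\zeta_v=\Omega(p^7).
\]
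Indeed, each placement of a chain on $A$ has four free variables and three active clauses, and each of these seven gives a positive factor of order $p$. Each frozen variable gives the factor $1-\beta^{d_v-1}$ after its spin is summed. There are $\Omega(np^{-3})$ such paths $A$, which proves the claim.

Let $\|\cdot\|$ denote the distance to $2\pi\mathbb Z$. Then $1-\omega(t)=\Omega(\|t\log\frac75\|^2+\|t\log\frac85\|^2)$, which is $\Omega(t^2)$ for $|t|\le1$. The numbers $\frac75$ and $\frac85$ are multiplicatively independent. So Baker's theorem \cite[Theorem 3.1]{baker} gives $|j'\log\frac75-j\log\frac85|\ge(2+|j|+|j'|)^{-O(1)}$ for integers $(j,j')\ne(0,0)$. Take $2\pi j$ and $2\pi j'$ nearest to $t\log\frac75$ and $t\log\frac85$. This yields $1-\omega(t)=\Omega(|t|^{-C_0})$ for $|t|\ge1$, the case $j=j'=0$ being immediate. The result now follows from \eqref{eq:omega}.
\end{proof}

\subsection{Smoothed counts}

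Fix $\delta\in(0,1)$ and a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\delta,\infty)$. For $\Re s>0$, let $\hat\phi(s)=\int\phi(u)e^{-su}du=s^{-1}\int\phi'(u)e^{-su}du$. It decays faster than any power on vertical lines. Writing $s=\la+it$, define
\begin{align*}
\bX(y)&=\sum_{x\in\XXX_R}z^{\cyc(x)}\phi(\log\size(x)-y)=\frac1{2\pi}\int\hat\phi(s)e^{-sy}\bZ_s\,dt,\\
\bar X(y)&=\frac1{2\pi}\int\hat\phi(s)e^{-sy}\mm(s)\,dt,\qquad\bW(y)=\bX(y)/\bar X(y).
\end{align*}
The integrals are real and do not depend on $\la\in(0,2)$.

Let $y=\Psi'(\la)$ with $\la\in[\la_0/2,3/2]$, and integrate on the line $\Re s=\la$. For $|t|\le n^{-2/5}$,
\[
\hat\phi(s)e^{-sy}\mm(s)=(1+o(1))\,\hat\phi(\la)e^{-\la y}\mm(\la)\,e^{-\Psi''(\la)t^2/2},
\]
because $\Psi'''=O(n)$ and $r'=O_*(1)$. By Proposition \ref{prop:Psi}(1) and the decay of $\hat\phi$, the rest of the line has relative contribution $o(n^{-10})$, even after inserting a factor $t^2$ and taking absolute values. Hence, uniformly in $y$,
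\begin{equation}\label{eq:mean}
\bar X(y)=(1+o(1))\,e^{r(\la)}\la\hat\phi(\la)\,\NN(y),\qquad e^{-2\delta}\le\la\hat\phi(\la)\le1,\qquad\E\bW(y)=1+O(e^{-\rho n/3}).
\end{equation}
Also, the complex measure $\varpi(dt)=\hat\phi(s)e^{-sy}\mm(s)\,dt/(2\pi\bar X(y))$ has total mass one, and
\begin{equation}\label{eq:varpi}
\int|t|^j\,|\varpi|(dt)=O_k(n^{-j/2})\qquad(j=0,1,2).
\end{equation}
The constant in \eqref{eq:varpi} does not depend on $l_0$.

\begin{lemma}\label{lem:var}
Suppose that $\eps_0\le1$. For $y$ as above with $\NN(y)\ge1$,
\[
\E(\bW(y)-1)^2\le O_k(\eps_0)+\frac{C_*}{\NN(y)},\qquad
\E(\bW(y+\delta)-\bW(y))^2\le\frac{O_k(\eps_0)}{n^2}+\frac{C_*}{\NN(y)}.
\]
\end{lemma}

\begin{proof}
Put $y_1=y$ and $y_2=y+\delta$, and use the line $\Re s=\la$ for both. The associated measures are $\varpi_1=\varpi$ and $\varpi_2=e^{-it\delta}\varpi/\int e^{-it\delta}d\varpi$. By \eqref{eq:varpi}, the denominator is $1+O_k(n^{-1/2})$. So $|\varpi_2-\varpi_1|\le O_k(|t|+n^{-1/2})|\varpi|$, and
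\begin{equation}\label{eq:diff}
\int|t|\,|\varpi_2-\varpi_1|(dt)=O_k(1/n).
\end{equation}

We split $\E\bX(y_i)\bX(y_j)$, a sum of nonnegative terms, according to the pair $(x,x')$. If $(x,x')$ or $(x,-x')$ is near, we drop the pins, replace $z$ by $2$, and bound the second factor $\phi$ by one. By Proposition \ref{prop:mom}(3), these pairs contribute at most
\[
\frac1\pi\int\big|\hat\phi(s)e^{-sy_i}\,\E\bZ_s^{\rm near}\big|\,dt\le C_*\NN(y).
\]
Suppose that a pair is not of this kind and is not balanced. Then it extends to a pair of solutions counted in Lemma \ref{lem:apriori}(2). Each pair of solutions arises from at most $e^{O(k\rho n)}$ pairs $(x,x')$, each of weight at most $4^{n_\circ}$. So these pairs contribute at most $e^{-\eta n+O(k\rho n)}\le1$. The balanced pairs are given by Proposition \ref{prop:mom}(2). Since $\NN(y)\le e^{O(pn)}\le e^{\rho n/3}$, we obtain
\[
\E\bW(y_i)\bW(y_j)=\iint\kappa(\la+it,\la+it')\,\varpi_i(dt)\varpi_j(dt')+O_*(1/\NN(y)).
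\]
The first claim follows from $\kappa=1+O(\eps_0)$ and \eqref{eq:mean}. For the second, we integrate $\kappa$ against $(\varpi_2-\varpi_1)^{\otimes2}$. As $\varpi_2-\varpi_1$ has total mass zero, we may replace $\kappa(s,s')$ by
\[
\kappa(s,s')-\kappa(s,\la)-\kappa(\la,s')+\kappa(\la,\la).
\]
This is $O(\eps_0|tt'|)$ by Cauchy's estimate, and \eqref{eq:diff} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(a),(b)]
Let $\delta$ be a small absolute multiple of $\eps$, and let $\mathcal G=\delta\mathbb Z\cap[\Psi'(\la_0/2),\Psi'(3/2)]$. This grid has at most $n/\delta$ points. We have $\frac d{dy}\log\NN(y)=-\la+O_*(1/n)$. So for $K\ge1$, the set $\mathcal G_K=\{y\in\mathcal G:\NN(y)\ge K\}$ is an initial segment of the grid, and $\sum_{y\in\mathcal G_K}\NN(y)^{-1/2}\le C_*K^{-1/2}$. Summing the increments in Lemma \ref{lem:var}, we get
\[
\E\max_{y\in\mathcal G_K}|\bW(y)-1|\le O_k(\sqrt{\eps_0}/\delta)+C_*K^{-1/2}.
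\]
Choose $l_0$, and then $K$, so that the right side is at most $\eps\delta/8$. With probability at least $1-\eps/4$, we then have $|\bW-1|\le\delta$ on $\mathcal G_K$ for both $(z,R)=(0,R_0)$ and $(z,R)=(2,\emptyset)$. Denote the two counts by $\bX^-$ and $\bX^+$. On the event of Lemma \ref{lem:sandwich},
\[
\bX^-(y)\le\bN(y)\le2^{k|F_0|}\bX^+(y-\delta)\qquad\text{for all }y.
\]
Combining this with \eqref{eq:mean} and the monotonicity of $\bN$, we find that
\[
\big|\log\bN(y)-\log\NN(y)\big|\le k|F_0|+\sup|r|+O(\delta)
\]
for all $y\in[\Psi'(\la_0),\Psi'(1)]$ with $\NN(y)\ge2K$, where the supremum covers both choices of $(z,R)$. The right side is at most $C_*$. If the girth diverges, it is $O(\delta)+o(1)$, which proves (b).

For (a), it remains to prove the upper bound where $\NN(y)<2K$. Let $y'$ be the first grid point with $\NN(y')<4K$, and let $y''$ be the first with $\NN(y'')<1/K'$, if these points exist. We apply Markov's inequality and \eqref{eq:mean} to $\bX^+$. If $K'$ is a large enough constant, then with probability at least $1-\eps/2$ we have $\bN(y')\le K'$ and $\bN(y'')=0$. By monotonicity, $\bN(y)\le2(K')^2\NN(y)$ for all remaining $y$.
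\end{proof}

\appendix

\section{Proof of technical lemmas}\label{app}

\subsection{Proof of Lemma \ref{lem:exp}}

By (G4), each variable loses at most two edges when $F_0$ is removed, so $\theta$ changes by a factor $1+O(p)$. Hence $H$ satisfies (G2) with $2\eta$ in place of $\eta$, and it inherits (G3). By (G1), $\theta=\theta(T)=(1+O(1/k))u$. For a uniformly chosen clause $a$, the variable $j=j_a(T)$ satisfies
\[
\E j=k\theta,\qquad\E j(j-1)\le k^2\theta(\theta+2\eta),\qquad\operatorname{Var}j\le2k\theta.
\]
By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\#\{a:j_a(T)\ge0.7k\}=O(2^k|T|/k)\qquad\text{if }u\le0.65.
\end{equation}

(1) The first bound follows from the estimate on $\E j(j-1)$. Suppose that $c\le\eta n$ clauses have $j_a>k/20$. They cover at most $|T|+0.95kc$ variables, so (G3) gives $c\le25|T|/k$. Since $25|T|/k+1\le\eta n$, this bounds the number of all such clauses.

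(2) By the Cauchy--Schwarz inequality, the fraction of clauses with $j_a>0$ is at least $k\theta/(1+k\theta+2k\eta)$. By \eqref{eq:cheb}, the fraction with $j_a=k$ is $O(u/k)$.

(3) Label each clause counted by $Q(\tau)$ with a sign and a set of $k-1$ of its variables on which $\tau$ has that sign. We have $e^{KpQ(\tau)}\le\sum_A(2Kp)^{|A|}$, where $A$ runs over the sets of such clauses. Go through $A$ in a fixed order, and select a clause if its labelled set has at least $k/4$ variables outside the labelled sets selected before. Let $A_0$ be the set of selected clauses, and let $T_\pm$ be the unions of their labelled sets of each sign. On the event in question, $|T_\pm|\le\min(0.65n,k|A_0|)$.

Each unselected clause has at least $0.7k$ variables in $T_+$ or in $T_-$. By \eqref{eq:cheb}, given the labelled set $A_0$, the sum over $A\setminus A_0$ is therefore at most $(1+2Kp)^{O(2^k|A_0|)}=e^{O(K|A_0|)}$. The probability that $\tau$ agrees with the labels of $A_0$ is at most $2^{-k|A_0|/4}$. Each clause has $2k$ possible labels, so the expectation is at most
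\[
\big(1+2k\cdot2Kp\,e^{O(K)}2^{-k/4}\big)^m=\exp\big(O_K(k2^{-k/4}n)\big).
\]
This completes the proof. \qed

\subsection{Random graphs are admissible}

\begin{lemma}\label{lem:random}
Draw $G$ from the configuration model with degrees that satisfy \textnormal{(G1)}. With probability $1-o(1)$, conditions \textnormal{(G2)} and \textnormal{(G3)} hold and no ball of a given fixed radius contains two cycles. With probability at least $1-1/B$, we have $X_l\le B3^{kl}$ for all $l$.
\end{lemma}

\begin{proof}
Fix $T$ and reveal the partners of its $N=km\theta\ge2^k|T|$ half-edges one at a time. The sum $Y=\sum_aj_a(j_a-1)$ has mean at most $k(k-1)m\theta^2$, and its Doob martingale has increments bounded by $4k$. By Azuma's inequality, (G2) fails for $T$ with probability at most $e^{-\eta^2N/64}$. This suffices for a union bound over $|T|\ge\eta^3n$. For smaller $T$, failure requires at least $\eta N/2$ steps to hit a clause that was hit before, and each step does so with conditional probability at most $2k\theta$. The probability of this is at most $(4ek\theta/\eta)^{\eta N/2}\le(|T|/n)^{3|T|}$, and these bounds sum to $o(1)$.

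Similarly, a given set of $c\le\eta n$ clauses violates (G3) with probability at most $2^{kc}(2kc/n)^{kc/100}$. Multiplied by $\binom mc$, this is at most $(c/n)^c$, which sums to $o(1)$.

Counting the possible positions of a cycle gives $\E X_l\le(4k^22^k)^l$ for all $l$. So $\E\sum_l3^{-kl}X_l\le1$, and Markov's inequality applies. Finally, the expected number of connected subgraphs of bounded size with more edges than vertices tends to zero.
\end{proof}

Admissible sequences with diverging girth, as required in Theorem \ref{thm2}(b), also exist. In the regular configuration model the $X_l$ converge jointly to independent Poisson variables (cf.\ \cite[Theorem 9.5]{jlr}). With the bound on $\E X_l$, this shows that for each fixed $g$, the event that the girth exceeds $g$ and $X_l\le3^{kl}$ for all $l$ has probability bounded away from zero. It remains to let $g$ grow slowly with $n$.

\end{document}
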